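\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\LL}{\mathrm{LL}}
\newcommand{\PL}{\mathrm{Pen}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\title{A Direct Proof of Entropy-based Pruning for Bayesian Networks under BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Exact methods for learning the structure of a Bayesian network depend
on rules that exclude parent sets before they are scored. For the Bayesian
Information Criterion (BIC), de Campos, Scanagatta, Corani and Zaffalon showed
that a parent set and all its supersets can be excluded when the child or one
of the parents has small conditional entropy. We give a simpler proof of their
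theorem in its most general form. We delete one arc, write down a probability
table for the smaller parent set, and use the fact that a sum of non-negative
numbers is at least any of its terms. The table is adapted from work of Choi,
Chan and Darwiche on approximate inference. The proof needs no mutual
information, chain rule or monotonicity of entropy, and it treats all supersets
at once. It also extends to data with missing values.
\end{abstract}

\section{Introduction}

A Bayesian network~\cite{pearl} describes a joint distribution by a directed
acyclic graph (DAG) on the variables and, for each variable, a table of its
probabilities given its parents. The probability of a full configuration is the
product of the corresponding table entries.

Choosing the graph from data is computationally hard~\cite{chm}. Score-based
solvers usually start from a list of scored parent sets for each variable.
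There are exponentially many such sets, so it matters which of them can be left
out in advance. For the BIC score~\cite{schwarz}, de Campos and Ji~\cite{dcj}
gave a rule that removes a parent set together with its supersets. The main
theorem of de Campos, Scanagatta, Corani and Zaffalon~\cite{dscz} extends it by
taking the entropy of a parent into account. Their proof expresses the
likelihood gained from an arc as a conditional mutual information, and then
bounds that quantity with entropy inequalities.

This note proves the same theorem without computing the gain. A maximum
likelihood is at least the likelihood of any particular table, so it is enough
to exhibit one good table for the graph without the arc. The table and the way
of bounding it come from Choi, Chan and Darwiche~\cite{ccd}, who used them for
another purpose. Our contribution is the observation that their construction,
with suitable weights, gives the whole pruning theorem in one comparison.

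Section~\ref{s:setting} fixes the notation. Section~\ref{s:known} reviews the
existing rules, their proof, and the idea that we borrow. Section~\ref{s:proof}
gives the new proof and two consequences, and Section~\ref{s:conc} concludes.

\section{Structure learning of Bayesian networks}\label{s:setting}

Let $\X$ be a set of $n\geq2$ categorical variables. Each $X\in\X$ has a finite
state space $\Omega_X$ with at least two elements. For $S\subseteq\X$, let
$\Omega_S$ be the product of the state spaces of its members, with
$|\Omega_\varnothing|=1$. The data are $N\geq2$ instances $D_1,\dots,D_N$,
complete unless stated otherwise. We write $N_s$ for the number of instances
with $S=s$, and $N_{x,s}$ for the number with $X=x$ and $S=s$. Fix a base
$b\geq2$.

A \emph{table} for $X$ given $S\subseteq\X\setminus\{X\}$ is an array
$q_{x|s}\geq0$ with $\sum_x q_{x|s}=1$ for every $s$. The log-likelihood of
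the parent set $S$ is that of its best table:
\begin{equation}\label{eq:ll}
\LL(X|S)=\max_q\sum_{t=1}^N\log_b q_{x_t|s_t}\,,
\end{equation}
where $x_t,s_t$ are the values in $D_t$. The maximum is attained at the
relative frequencies $\hat\theta_{x|s}=N_{x,s}/N_s$, which we take to be
uniform if $N_s=0$. This is the usual maximum likelihood estimate, and it can
be verified with $\ln u\leq u-1$: summing over the pairs with $N_{x,s}>0$,
\[
\sum N_{x,s}\ln\bigl(q_{x|s}/\hat\theta_{x|s}\bigr)
\leq\sum\bigl(N_s\,q_{x|s}-N_{x,s}\bigr)\leq N-N=0\,.
\]
The empirical conditional entropy is $\Ent(X|S)=-\LL(X|S)/N$, and
$\Ent(X)=\Ent(X|\varnothing)$. In our proofs it serves only as an abbreviation.

The penalty and the score of a parent set are
\[
\PL(X|S)=-\frac{\log_bN}{2}\,(|\Omega_X|-1)\,|\Omega_S|\,,\qquad
\BIC(X|S)=\LL(X|S)+\PL(X|S)\,,
\]
and the score of a DAG is the sum of the scores of its parent sets. As
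in~\cite{dscz}, ties go to the sparser graph: a DAG is \emph{optimal} if it has
maximum score and, subject to that, the fewest arcs. We say that a set can be
\emph{safely ignored} for $X$ if it is the parent set of $X$ in no optimal DAG.
All such sets may therefore be removed from the lists simultaneously.

\section{Pruning rules}\label{s:known}

Deleting arcs cannot create a cycle, so a parent set is useless if one of its
proper subsets scores at least as well~\cite{tk,dcj}. To save computation, one
has to know this without scoring the larger set. The rule of de Campos and
Ji~\cite{dcj} does so by bounding its log-likelihood by zero: if
$\Pi^*\subset\Pi$ and $\BIC(X|\Pi^*)\geq\PL(X|\Pi)$, then $\Pi$ and its
supersets can be safely ignored.

The entropy rule is Theorem~1 of~\cite{dscz}, and Theorem~2 there is a more
flexible version. Both are contained in Theorem~\ref{thm:main} below. Related
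bounds appear in an earlier preprint of the same authors~\cite{sczd}, and Liao,
Sharma, Cussens and van Beek~\cite{lscb} later adapted the rule to near-optimal
networks.

The only earlier route to the rule that we know is that of~\cite{dscz}. At its
shortest, for $\Pi'\subseteq S$ and $Y\notin S\cup\{X\}$, it rests on
\begin{align*}
\tfrac1N\bigl(\LL(X|S\cup\{Y\})-\LL(X|S)\bigr)
&=\Ent(X|S)-\Ent(X|S\cup\{Y\})\\
&=\Ent(Y|S)-\Ent(Y|S\cup\{X\})\\
&\leq\min\{\Ent(X|S),\Ent(Y|S)\}\\
&\leq\min\{\Ent(X|\Pi'),\Ent(Y|\Pi')\}\,.
\end{align*}
Three facts about entropy are used. The second line is the symmetry of
conditional mutual information, which comes from the chain rule. The third is
the non-negativity of conditional entropy. The fourth says that conditioning
does not increase entropy. In~\cite{dscz} these steps are Lemmas~4 and~2, after
which the rule is proved for one parent set, extended to its supersets, and
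generalized.\footnote{Numbering follows the arXiv version of~\cite{dscz}. Its
step for supersets is written with the unconditional entropies $\Ent(X)$ and
$\Ent(Y)$, which the hypothesis does not bound. The last line of the display
supplies what is needed, so the theorem is unaffected.}

Arc deletion has also been studied as a way to make inference cheaper. Van
Engelen~\cite{ve} replaces the table $\theta_{x|y,s}$ by the exact conditional
$P(x|s)$, and the resulting error is again a conditional mutual information.
Choi, Chan and Darwiche~\cite[Definition~1 and Theorem~1]{ccd} use instead the
average $\sum_y\theta_{x|y,s}P(y|\mathbf e)$, where $\mathbf e$ is the
evidence. By keeping a single term of this sum, they obtain a bound on a
Kullback--Leibler divergence that involves the entropy of $Y$ given
$\mathbf e$. We use the same device, with weights that may depend on the
remaining parents. None of the results in this section is assumed below.

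\section{A direct proof of the entropy rule}\label{s:proof}

The following is Theorem~2 of~\cite{dscz}. The case $\Pi'=\Pi^*$ is their
Theorem~1.

\begin{Theorem}\label{thm:main}
Let $X,Y\in\X$ be distinct, let
$\Pi'\subseteq\Pi^*\subseteq\X\setminus\{X,Y\}$, and suppose that
\begin{equation}\label{eq:hyp}
N\cdot\min\{\Ent(X|\Pi'),\Ent(Y|\Pi')\}\leq(1-|\Omega_Y|)\,\PL(X|\Pi^*)\,.
\end{equation}
Then $\Pi^*\cup\{Y\}$ and all its supersets can be safely ignored for $X$.
\end{Theorem}

\begin{proof}
Take a DAG in which $X$ has parents $S\cup\{Y\}$, with $\Pi^*\subseteq S$ and
$Y\notin S$. It suffices to show that deleting the arc $Y\to X$ does not lower
the score.

Let $Z\in\{X,Y\}$ attain the minimum in~\eqref{eq:hyp}. In a configuration
$(x,y,s)$, let $z$ be the value of $Z$ and let $\pi$ be the restriction of $s$
to $\Pi'$. Define a table for $X$ given $S$ by
\begin{equation}\label{eq:q}
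q_{x|s}=\hat\theta_{x|\pi}\quad\text{if }Z=X\,,\qquad\quad
q_{x|s}=\sum_{y'\in\Omega_Y}\hat\theta_{x|y',s}\,\hat\theta_{y'|\pi}
\quad\text{if }Z=Y\,.
\end{equation}
Then $q_{x|s}\geq\hat\theta_{x|y,s}\,\hat\theta_{z|\pi}$, in the first case
because $\hat\theta_{x|y,s}\leq1$, and in the second because the right side is
a term of the sum. Take logarithms and add over the $N$ instances.
By~\eqref{eq:ll},
\[
\LL(X|S)\geq\LL(X|S\cup\{Y\})-N\cdot\Ent(Z|\Pi')\,.
\]
The penalty makes up for this loss, since $|\Omega_S|\geq|\Omega_{\Pi^*}|$
and~\eqref{eq:hyp} give
\begin{equation}\label{eq:pen}
\PL(X|S)-\PL(X|S\cup\{Y\})=(1-|\Omega_Y|)\,\PL(X|S)\geq N\cdot\Ent(Z|\Pi')\,.
\end{equation}
Hence $\BIC(X|S)\geq\BIC(X|S\cup\{Y\})$.
\end{proof}

In words, if $\Pi'$ predicts $X$ well, we use that prediction. If $\Pi'$
predicts $Y$ well, we guess $Y$ and feed the guess to the old table. Either
recipe is available to every set $S$ that contains $\Pi'$, which is why neither
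the supersets nor the freedom to choose $\Pi'$ requires a further argument.
The quantities $\Ent(Y|S)$ and $\Ent(Y|S\cup\{X\})$, through which the earlier
proof passes, never arise. The only outside fact is that relative frequencies
maximize the likelihood, and it is used once. The earlier proof relies on that
fact as well, since monotonicity of conditional entropy is the case
$q_{x|s}=\hat\theta_{x|\pi}$ of it.

A small example shows that keeping one term of the sum can be exact. It uses a
parity function, which is also a case of equality in~\cite{ccd}. Let $b=2$, let
$S=\Pi^*$ consist of three binary variables, and let $Y$ be binary. Take one
instance for each of the $N=16$ configurations of these four variables, and let
$X$ be their parity. With $\Pi'=\varnothing$ and $Z=Y$, both sides
of~\eqref{eq:hyp} equal $16$, and each sum in~\eqref{eq:q} has a single
non-zero term, equal to $1/2$. Deleting $Y\to X$ takes the log-likelihood from
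$0$ to $-16$ and the penalty from $-32$ to $-16$, so the score is unchanged.

For completeness, we derive the bound on the number of parents given as
Theorem~3 of~\cite{dscz}, in the same way as there. Write
$\lceil a\rceil^+$ for the least non-negative integer that is at least $a$, and
let $\log_20=-\infty$.

\begin{Corollary}
In an optimal DAG, each variable $X$ has at most
$\max_{Y\neq X}\lceil a_Y\rceil^+$ parents, where
\[
a_Y=1+\log_2\frac{N\cdot\min\{\Ent(X),\Ent(Y)\}}
{(|\Omega_X|-1)(|\Omega_Y|-1)\log_bN}\,.
\]
\end{Corollary}

\begin{proof}
Suppose that $X$ has $k\geq1$ parents. Let $Y$ be one of them and $\Pi^*$ the
set of the others. By Theorem~\ref{thm:main}, inequality~\eqref{eq:hyp} fails
for $\Pi'=\varnothing$. As $|\Omega_{\Pi^*}|\geq2^{k-1}$, the fraction above
exceeds $2^{k-2}$. Thus $a_Y>k-1$, and so $\lceil a_Y\rceil^+\geq k$.
\end{proof}

The proof of Theorem~\ref{thm:main} compares probabilities one configuration at
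a time, and such a comparison survives summation over unobserved values.
Suppose now that instances may have missing entries, and score a DAG $\G$ by
\begin{equation}\label{eq:obs}
\max_\theta\sum_{t=1}^N\log_bP_\theta(D_t)+\sum_{V\in\X}\PL(V|\Pi_V)\,.
\end{equation}
Here $\Pi_V$ is the parent set of $V$ in $\G$, the maximum is over all choices
of tables for $\G$, and $P_\theta(D_t)$ is the total probability of the full
configurations that agree with $D_t$. For complete data this is the BIC score.
In general it does not decompose over the variables, and the identities of
Section~\ref{s:known} do not apply to it.

\begin{Theorem}\label{thm:missing}
Let $X,Y\in\X$ be distinct, $\Pi'\subseteq\Pi^*\subseteq\X\setminus\{X,Y\}$ and
$Z\in\{X,Y\}$. Suppose that $Z$ and $\Pi'$ are observed in every instance, and
that $N\cdot\Ent(Z|\Pi')\leq(1-|\Omega_Y|)\,\PL(X|\Pi^*)$. Then, under the
score~\eqref{eq:obs}, $\Pi^*\cup\{Y\}$ and all its supersets can be safely
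ignored for $X$.
\end{Theorem}

\begin{proof}
Take a DAG in which $X$ has parents $S\cup\{Y\}$ as before, and tables $\theta$
attaining the maximum in~\eqref{eq:obs}, which exist by compactness. Delete
$Y\to X$. Give $X$ the table~\eqref{eq:q}, with $\theta_{x|y',s}$ in place of
$\hat\theta_{x|y',s}$, and keep all other tables. The new network $\theta'$
satisfies $P_{\theta'}(\omega)\geq P_\theta(\omega)\,\hat\theta_{z|\pi}$ for
every full configuration $\omega$, where $z,\pi$ are the values of $Z,\Pi'$ in
$\omega$. These values are the same for all $\omega$ that agree with $D_t$, so
$P_{\theta'}(D_t)\geq P_\theta(D_t)\,\hat\theta_{z_t|\pi_t}$. The first term
of~\eqref{eq:obs} therefore falls by at most $N\cdot\Ent(Z|\Pi')$, and the
second rises by at least as much, as in~\eqref{eq:pen}.
\end{proof}

\section{Conclusions}\label{s:conc}

The entropy-based pruning rule for BIC follows from comparing the best table
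for a smaller parent set with one explicit table. The original proof is not
long, and the saving lies in the number of ingredients and steps: one pointwise
inequality replaces the entropy lemmas and covers both versions of the rule,
supersets included. On complete data the rule itself is unchanged, so the
experiments of~\cite{dscz} apply to it as they stand. The same inequality
justifies pruning with missing values, provided that the variables entering
the entropy are observed. We have not measured how much this extension prunes
in practice.

\end{document}
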